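\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bx}{\mb{x}}
\newcommand{\by}{\mb{y}}
\newcommand{\bd}{\mb{d}}
\newcommand{\bu}{\mb{u}}
\newcommand{\bv}{\mb{v}}
\newcommand{\ba}{\mb{a}}
\newcommand{\bc}{\mb{c}}
\newcommand{\bD}{\mb{D}}
\newcommand{\bI}{\mb{I}}
\newcommand{\bH}{\mb{H}}
\newcommand{\bS}{\mb{S}}
\newcommand{\Cx}{\mb{C}_{\mb{x}}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\del}{\boldsymbol{\delta}}
\newcommand{\xpm}{\bar{\bx}}
\newcommand{\xmap}{\hat{\bx}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\MSE}{\mathit{MSE}}
\newcommand{\SNR}{\mathit{SNR}}
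\newcommand{\Rl}{\mathcal{R}_{\mathrm{logit}}}
\newcommand{\Rp}{\mathcal{R}_{\mathrm{probit}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Near-Optimal Binary Regression for Every Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Bayesian binary regression, the posterior mean minimizes the mean-squared error (MSE), but one usually computes the maximum a-posteriori (MAP) estimate or a linear estimate instead. We determine how much the MAP estimate can lose, with no assumption on the dimension, the sample size, or the geometry of the design. For logistic regression with a Gaussian prior, its MSE is at most $1+\SNR/4$ times the optimum, where $\SNR$ is the signal-to-noise ratio of a single measurement. This holds conditionally on \emph{every} dataset and extends to all finite log-linear models, and the linear growth in the SNR is unavoidable. For probit regression there is a \emph{sharp threshold at $0$\,dB}: the loss is bounded uniformly over all designs below the threshold and unbounded above it, although it grows at most logarithmically in the sample size. We also show that linearizing the logistic model at the MAP estimate gives a closed-form error estimate that is correct up to factors polynomial in the SNR. The proofs use a substitute for Bussgang's identity that is valid under the exact posterior.
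\end{abstract}

\section{Introduction}

Consider the problem of recovering a signal $\bx\sim\mathcal{N}(\mb{0},\Cx)$ in $\R^N$ from $M$ binary observations
\begin{align}\label{eq:model}
\by=\sign(\bD\bx+\mb{w}).
\end{align}
The covariance $\Cx$ is invertible, the design $\bD\in\R^{M\times N}$ is deterministic with rows $\bd_m^T$, and the entries of $\mb{w}$ are i.i.d., independent of $\bx$, with distribution function $F$. The choice $F(z)=1/(1+e^{-z})$ gives \emph{logistic regression}, and the standard normal distribution function $F=\Phi$ gives \emph{probit regression}. With $\|\cdot\|$ denoting the Euclidean and spectral norms, we define
\begin{align*}
\SNR=\|\Cx\|\,\max_m\|\bd_m\|^2 .
\end{align*}
For an isotropic prior and rows of equal norm, this is the SNR used by Lan, Chiang, and Studer~\cite{lcs}. It describes one measurement and places no restriction on $M$, $N$, or the conditioning of $\bD$. We ask whether a simple estimator can be nearly optimal on all designs with a given SNR.

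\subsection{Relevant Prior Art}

\subsubsection{Estimators}
The posterior density is proportional to $e^{-V}$, where
\begin{align*}
V(\bx)=\tfrac12\bx^T\Cx^{-1}\bx-\sum_{m=1}^M\log F(y_m\bd_m^T\bx)
\end{align*}
is convex. Its mean $\xpm$, the posterior mean (PM), minimizes $\MSE(\tilde\bx)=\E\|\bx-\tilde\bx\|^2$ over all estimators $\tilde\bx$ and is normally evaluated by sampling~\cite{albertchib,durante}. Its mode $\xmap$, the MAP estimate, is ordinary ridge-regularized logistic or probit regression.

A third option is the linear minimum MSE (L-MMSE) estimator. Its MSE for the probit model is computed in~\cite{lcs} for arbitrary designs by a Bussgang-type linearization~\cite{bussgang}, and cases in which it equals the PM are studied in~\cite{fesl,ding}. In the experiments of~\cite{lcs}, the three estimators behave alike up to $0$\,dB and the MAP estimator deteriorates at high SNR. That paper also points to the lack of a comparable nonasymptotic analysis for the two nonlinear estimators.

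Linear estimators cannot be nearly optimal on all designs. Take $N=1$, $\Cx=1$, and $M$ rows equal to $\sqrt{s}$, and put $\rho=s/(1+s)$. As $M\to\infty$, the formula of~\cite{lcs} shows that the L-MMSE error tends to $1-\rho/\arcsin\rho>0$, while the PM error tends to zero. This leaves the MAP estimator as the natural candidate.

\subsubsection{Analytical Results}
For i.i.d.\ random designs with $M$ proportional to $N$, the limiting behavior of convex and Bayesian estimators is well understood~\cite{surcandes,barbier,taheri,saenz}, and tuned logistic regression comes very close to the Bayes error~\cite{aubin}. For general designs, finite-sample results rely on local quadratic expansions~\cite{bach}. The work closest to ours bounds $\xpm-\xmap$ through the accuracy of the Laplace approximation. Spokoiny~\cite{spokoiny} requires the cube of an effective dimension to be small compared to $M$. Kasprzak \emph{et al.}~\cite{kasprzak} and Katsevich~\cite{katsevich} reach $N^2\ll M$, up to model-dependent factors, and~\cite{katsevich} shows that this condition is in general necessary for the Laplace approximation to be accurate. Our results do not need the posterior to be close to a Gaussian.

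Two classical inequalities also avoid that requirement. For $N=1$, the squared distance between the mean and the mode of a unimodal law is at most three times its variance~\cite{johnsonrogers}. For general $N$, log-concavity gives $V(\xpm)-V(\xmap)\le N$~\cite{fradelizi}. Log-concavity alone cannot give a dimension-free comparison of MSEs. For example, a nearly uniform law on a regular simplex may have its mode at a vertex, whose squared distance from the mean is about $N$ times the total variance.

\subsection{Contributions}
Let $\Rl(s)$ and $\Rp(s)$ denote the supremum of $\MSE(\xmap)/\MSE(\xpm)$ over all $M$, $N$, $\bD$, and $\Cx$ with $\SNR\le s$ in the two models. We prove that
\begin{align*}
\max\{1,cs\}\le\Rl(s)\le1+\frac s4\quad\text{for all }s>0,
\end{align*}
and that
\begin{align*}
\Rp(s)\le1+\frac{Cs}{(1-s)^2}\quad\text{for }s<1,\qquad\qquad \Rp(s)=\infty\quad\text{for }s>1 .
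\end{align*}
Here and below, $c$ and $C$ are positive universal constants that may change from line to line. The logistic upper bound holds for each observation vector separately, and so does a probit bound of $1+Cs\log(2+Ms)$. For the logistic model we also prove a guarantee for predictive log-loss and a closed-form estimate of the posterior MSE.

\section{Nonasymptotic Analysis of MAP Estimation}

After rescaling $\bx$, we may assume throughout that $\|\Cx\|=1$ and $\|\bd_m\|^2\le s$. We write $\E$ for expectation over $(\bx,\by)$. In this section, $\av{\cdot}$, $\Pr$, and $\Cov$ refer to the posterior given $\by$. Let $\Sig$ be the posterior covariance and $\del=\xpm-\xmap$. Then
\begin{align}\label{eq:pyth}
\av{\|\bx-\xpm\|^2}=\tr\Sig,\qquad \av{\|\bx-\xmap\|^2}=\tr\Sig+\|\del\|^2,\qquad \|\del\|^2\le\del^T\Cx^{-1}\del .
\end{align}
We use the following standard facts.
\begin{itemize}
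\item Integration by parts gives $\av{\nabla V}=\mb{0}$ and the Cram\'er--Rao bound $\Sig\succeq\av{\nabla^2V}^{-1}$.
\item The Brascamp--Lieb inequality~\cite{bl} gives $\Sig\preceq\av{(\nabla^2V)^{-1}}\preceq\bI$. Applied to exponential tilts of the posterior, it gives $\log\av{e^{\bu^T(\bx-\xpm)}}\le\|\bu\|^2/2$.
\item Marginals of log-concave functions are log-concave (Pr\'ekopa~\cite{prekopa}).
\item A real log-concave random variable $\xi$ satisfies $\|\xi\|_{L^6}\le C\|\xi\|_{L^2}$ and $\Pr(|\xi|>3)\Pr(|\xi|\le1)\le\Pr(|\xi|>1)^2$ (Borell~\cite{borell}). The latter implies $\Pr(|\xi|>3)\le2\Pr(|\xi|>1)^2$.
\end{itemize}

\subsection{Logistic Regression}

We treat general \emph{log-linear models}. Given $\bx$, the observations are independent, and $y_m$ takes the value $k$ in a finite set with probability
\begin{align}\label{eq:loglinear}
p_{mk}(\bx)=\frac{\exp(\ba_{mk}^T\bx+\beta_{mk})}{\sum_l\exp(\ba_{ml}^T\bx+\beta_{ml})},\qquad\text{where }\|\ba_{mk}-\ba_{ml}\|^2\le s\text{ for all }m,k,l.
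\end{align}
Now $V(\bx)=\frac12\bx^T\Cx^{-1}\bx-\sum_m\log p_{my_m}(\bx)$. Logistic regression is the case $\ba_{m,+1}=\bd_m$, $\ba_{m,-1}=\mb{0}$, $\beta_{mk}=0$. Softmax regression and conditional random fields are further examples. The central result of this paper is the following.

\begin{thm}\label{thm:main}
In the model \eqref{eq:loglinear}, and in particular for logistic regression with $\SNR\le s$, every observation vector $\by$ satisfies
\begin{align*}
\|\xpm-\xmap\|^2\le\frac s4\tr\Sig .
\end{align*}
Consequently, $\MSE(\xmap)\le(1+s/4)\,\MSE(\xpm)$.
\end{thm}

\begin{rem}
At $\SNR=1$, regularized logistic regression is thus within $25\%$ of the optimal MSE. This includes separable data, rare classes, nearly collinear covariates, and $N\gg M$.
\end{rem}

Bussgang's identity computes the covariance between a Gaussian vector and a nonlinear function of a linear measurement. It fails under the posterior, but the following inequality is an adequate replacement. It combines the classical second-derivative form of Pr\'ekopa's theorem (cf.~\cite{bl}) with the Cauchy--Schwarz step of L-MMSE estimation.

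\begin{lem}\label{lem:cov}
Let $V(\bx)=\frac12\bx^T\Cx^{-1}\bx+L(\mb{B}\bx)$, where $\mb{B}$ is a matrix and $L$ is smooth, convex, and nonnegative with bounded Hessian. Put $\mb{g}=(\nabla L)(\mb{B}\bx)$ and suppose that $\av{(\nabla^2L)(\mb{B}\bx)}\preceq\diag(h_k)$ with all $h_k>0$. Then
\begin{align*}
\sum_k h_k^{-1}\Cov(\bx,g_k)\Cov(\bx,g_k)^T\preceq\Sig .
\end{align*}
\end{lem}

\begin{proof}
By Pr\'ekopa's theorem, the function $\mb{b}\mapsto\log\int\exp(-\frac12\bx^T\Cx^{-1}\bx-L(\mb{B}\bx+\mb{b}))\,d\bx$ is concave. Its Hessian at $\mb{b}=\mb{0}$ is $\Cov(\mb{g})-\av{\nabla^2L}$, so $\Cov(\mb{g})\preceq\diag(h_k)$. Given $\bu$, set $b_k=\Cov(\bu^T\bx,g_k)/h_k$ and $q=\sum_kh_kb_k^2$. Then $q=\Cov(\bu^T\bx,\mb{b}^T\mb{g})\le(q\,\bu^T\Sig\bu)^{1/2}$. Hence $q\le\bu^T\Sig\bu$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar p_{mk}=\av{p_{mk}(\bx)}$, $\hat p_{mk}=p_{mk}(\xmap)$, and $\Del_{mk}=\Cov(\bx,p_{mk}(\bx))/\bar p_{mk}$. If measurement $m$ were repeated with outcome $k$, the posterior would be reweighted by $p_{mk}(\bx)/\bar p_{mk}$ and its mean would move to $\xpm+\Del_{mk}$. We bound $\del$ in terms of these movements.

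\emph{Step 1 (Total movement):} As a function of the scores $\ba_{mk}^T\bx$, the negative log-likelihood has partial derivatives $p_{mk}-1\{y_m=k\}$ and Hessian at most $\diag(p_{mk})$. Lemma~\ref{lem:cov} with $h_{mk}=\bar p_{mk}$ gives
\begin{align}\label{eq:move}
\sum_{m,k}\bar p_{mk}\Del_{mk}\Del_{mk}^T\preceq\Sig .
\end{align}

\emph{Step 2 (Stationarity):} Subtracting $\nabla V(\xmap)=\mb{0}$ from $\av{\nabla V}=\mb{0}$ and multiplying by $\del^T$ yields
\begin{align}\label{eq:G}
\del^T\Cx^{-1}\del=\sum_mG_m,\qquad G_m=\sum_k(\hat p_{mk}-\bar p_{mk})\,\ba_{mk}^T\del .
\end{align}

\emph{Step 3 (One measurement):} Fix $m$ and omit it from the notation. Jensen's inequality under the reweighted posterior gives
\begin{align*}
\frac{\bar p_l}{\bar p_k}=\Big\langle\frac{p_k(\bx)}{\bar p_k}\,e^{(\ba_l-\ba_k)^T\bx+\beta_l-\beta_k}\Big\rangle\ge e^{(\ba_l-\ba_k)^T(\xpm+\Del_k)+\beta_l-\beta_k}.
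\end{align*}
In terms of $r_k=\log\bar p_k-\ba_k^T\xpm-\beta_k$, this says $r_k-r_l\le(\ba_k-\ba_l)^T\Del_k$. Thus $X_k=r_k-\min_lr_l$ satisfies
\begin{align}\label{eq:X}
0\le X_k\le\max_l\,(\ba_k-\ba_l)^T\Del_k\le\sqrt s\,\|\Del_k\| .
\end{align}
Let $u_k=\log(\bar p_k/\hat p_k)$. Then $\ba_k^T\del$ equals $u_k-X_k$ plus a term that does not depend on $k$. That term drops out of $G$ because $\hat p$ and $\bar p$ both sum to one. Therefore
\begin{align*}
G=\sum_k\bar p_k(1-e^{-u_k})(X_k-u_k).
\end{align*}
The product $(1-e^{-u_k})(X_k-u_k)$ is nonpositive unless $0\le u_k\le X_k$, in which case it is at most $u_k(X_k-u_k)\le X_k^2/4$. Hence $G\le\frac s4\sum_k\bar p_k\|\Del_k\|^2$. Summing over $m$ and using \eqref{eq:pyth}, \eqref{eq:move}, and \eqref{eq:G} completes the proof.
\end{proof}

The same argument controls the prediction of fresh labels at the design points. Write $p_m(\bx)$, $\bar p_m$, and $\hat p_m$ for the distributions with entries indexed by $k$. Among all forecasts $q$, the Bayes forecast $\bar p_m$ minimizes the excess log-loss $\av{\KL(p_m(\bx)\|q)}$.

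\begin{cor}\label{cor:pred}
In the setting of Theorem~\ref{thm:main}, every $\by$ satisfies
\begin{align*}
\sum_m\av{\KL(p_m(\bx)\|\hat p_m)}\le(1+s)\sum_m\av{\KL(p_m(\bx)\|\bar p_m)} .
\end{align*}
\end{cor}

\begin{proof}
In \eqref{eq:G} we may replace $\ba_{mk}^T\del$ by $\log(p_{mk}(\xpm)/\hat p_{mk})$, which gives
\begin{align}\label{eq:three}
G_m=\KL(\bar p_m\|p_m(\xpm))-\KL(\bar p_m\|\hat p_m)-\KL(\hat p_m\|p_m(\xpm)).
\end{align}
For fixed $m$, $p_k(\xpm)$ is proportional to $\bar p_ke^{-X_k}$. Since $X_k\ge0$,
\begin{align}\label{eq:klX}
\KL(\bar p\|p(\xpm))=\sum_k\bar p_kX_k+\log\sum_k\bar p_ke^{-X_k}\le\frac12\sum_k\bar p_kX_k^2 .
\end{align}
As $\sum_mG_m\ge0$, we conclude from \eqref{eq:move} and \eqref{eq:X} that
\begin{align}\label{eq:kl}
\sum_m\KL(\bar p_m\|\hat p_m)\le\frac s2\sum_{m,k}\bar p_{mk}\|\Del_{mk}\|^2\le\frac s2\tr\Sig .
\end{align}
The variational formula for relative entropy and the bound $\log\av{e^{\bu^T(\bx-\xpm)}}\le\|\bu\|^2/2$, with $\bu=\Del_k$, give $\frac12\bar p_k\|\Del_k\|^2\le\av{p_k(\bx)\log(p_k(\bx)/\bar p_k)}$. So the middle term of \eqref{eq:kl} is at most $s\sum_m\av{\KL(p_m(\bx)\|\bar p_m)}$. The claim follows from the identity $\av{\KL(p(\bx)\|\hat p)}=\av{\KL(p(\bx)\|\bar p)}+\KL(\bar p\|\hat p)$.
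\end{proof}

\begin{rem}
For logistic regression, let $v=\max_m\bd_m^T\Sig\bd_m$. Then \eqref{eq:X} also gives $X_k^2\le v\,\Del_k^T\Sig^{-1}\Del_k$. Since $V(\xpm)-V(\xmap)=\frac12\del^T\Cx^{-1}\del+\sum_m\KL(\hat p_m\|p_m(\xpm))$, equations \eqref{eq:move}, \eqref{eq:G}, \eqref{eq:three}, and \eqref{eq:klX} yield $V(\xpm)-V(\xmap)\le Nv/2$ for every dataset. When $v$ is of order $N/M$, this is the scale $N^2/M$ that appears in~\cite{kasprzak,katsevich}.
\end{rem}

\subsection{A Closed-Form Error Estimate}

For the logistic function $F$, let $\gamma=F(1-F)$. For weights $\mb{b}\ge\mb{0}$, let $\bH(\mb{b})=\Cx^{-1}+\bD^T\diag(\mb{b})\bD$. Put $\hat\bH=\bH(\gamma(\bD\xmap))$, with $\gamma$ applied entrywise. The quantity $\tr\hat\bH^{-1}$ is the MSE of the Gaussian linear model obtained by linearizing at $\xmap$. It tracks the true error even when the Laplace approximation is inaccurate.

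\begin{thm}\label{thm:laplace}
For logistic regression with $\SNR\le s$, every $\by$ satisfies
\begin{align*}
\frac{c}{1+s}\,\tr\hat\bH^{-1}\le\tr\Sig\le C(1+s^2)\,\tr\hat\bH^{-1}.
\end{align*}
\end{thm}

\begin{proof}
\emph{Step 1 (Changing the weights):} Suppose that $b'_m\ge e^{-4}b_m$ for all $m$ outside a set $J$. We claim that for every $\kappa\ge1$,
\begin{align}\label{eq:weights}
e^{-4}\tr\bH(\mb{b}')^{-1}\le\kappa\tr\bH(\mb{b})^{-1}+\frac s\kappa\sum_{m\in J}b_m .
\end{align}
Let $\mb{B}=\sum_{m\in J}b_m\bd_m\bd_m^T$ and $\mb{A}=\bH(\mb{b})-\mb{B}+(\kappa-1)\bI$. Because $\bH(\mb{b})-\mb{B}\succeq\bI$, we have $\mb{A}\succeq\kappa\bI$ and $e^4\bH(\mb{b}')\succeq\bH(\mb{b})-\mb{B}\succeq\mb{A}/\kappa$. Convexity of the trace of the inverse gives
\begin{align*}
\tr\mb{A}^{-1}\le\tr(\mb{A}+\mb{B})^{-1}+\tr(\mb{A}^{-2}\mb{B})\le\tr\bH(\mb{b})^{-1}+\kappa^{-2}\tr\mb{B},
\end{align*}
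which proves \eqref{eq:weights}.

\emph{Step 2 (Few weights change):} Let $z_m=\bd_m^T\bx$ and $\hat z_m=\bd_m^T\xmap$, and define $\zeta_m$ by $F(\zeta_m)=\av{F(z_m)}$. We have $|(\log\gamma)'|\le1$ and $\KL(\bar p_m\|\hat p_m)=\int_{\zeta_m}^{\hat z_m}(\hat z_m-z)\gamma(z)\,dz$. Let $J_0=\{m:|\hat z_m-\zeta_m|>1\}$. For $m\in J_0$, restricting the integral to a unit interval at either end shows that it is at least $\max\{\gamma(\hat z_m),\gamma(\zeta_m)\}/(2e)$. By \eqref{eq:kl},
\begin{align}\label{eq:J0}
\sum_{m\in J_0}\max\{\gamma(\hat z_m),\gamma(\zeta_m)\}\le Cs\tr\Sig .
\end{align}
Next, let $\bc_m=\Cov(\bx,F(z_m))$. Then
\begin{align*}
\sqrt s\,\|\bc_m\|\ge\av{(z_m-\zeta_m)(F(z_m)-F(\zeta_m))}\ge e^{-1}\gamma(\zeta_m)\Pr(|z_m-\zeta_m|>1).
\end{align*}
For two outcomes, the trace of \eqref{eq:move} reads $\sum_m\|\bc_m\|^2/\gamma(\zeta_m)\le\tr\Sig$. Borell's inequality therefore gives
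\begin{align}\label{eq:tail}
\sum_m\gamma(\zeta_m)\Pr(|z_m-\zeta_m|>3)\le2\sum_m\gamma(\zeta_m)\Pr(|z_m-\zeta_m|>1)^2\le Cs\tr\Sig .
\end{align}

\emph{Step 3 (Conclusion):} Apply \eqref{eq:weights} with $b_m=\gamma(\hat z_m)$, $b'_m=\gamma(z_m)$, and $J=J_0\cup\{m:|z_m-\zeta_m|>3\}$, and average over the posterior. Outside $J_0$ we have $\gamma(\hat z_m)\le e\gamma(\zeta_m)$. The Brascamp--Lieb inequality, \eqref{eq:J0}, and \eqref{eq:tail} thus give
\begin{align*}
e^{-4}\tr\Sig\le\kappa\tr\hat\bH^{-1}+Cs^2\kappa^{-1}\tr\Sig .
\end{align*}
The choice $\kappa=1+2e^4Cs^2$ proves the upper bound. For the lower bound, take $b_m=\gamma(\zeta_m)$, $b'_m=\gamma(\hat z_m)$, $J=J_0$, and $\kappa=1+s$. Concavity of $p(1-p)$ gives $\av{\gamma(z_m)}\le b_m$, so $\bH(\mb{b})^{-1}\preceq\Sig$ by the Cram\'er--Rao bound. Now \eqref{eq:weights} and \eqref{eq:J0} give $\tr\hat\bH^{-1}\le C(1+s)\tr\Sig$.
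\end{proof}

\subsection{Probit Regression}

The probit model is not log-linear. Its log-odds grow quadratically, so a measurement far from the decision boundary acts as if its SNR were larger. The next result shows that this costs at most a logarithm, and at most a constant factor on average below $0$\,dB.

\begin{thm}\label{thm:probit}
Consider probit regression with $\SNR\le s$.
\begin{enumerate}
\item[(a)] Every $\by$ satisfies $\|\xpm-\xmap\|^2\le Cs\log(2+Ms)\tr\Sig$.
\item[(b)] If $s<1$, then $\MSE(\xmap)\le\big(1+Cs(1-s)^{-2}\big)\MSE(\xpm)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\lambda=\Phi'/\Phi$, $\mu(t)=t+\lambda(t)$, and $\omega=(-\log\Phi)''=-\lambda'=\lambda\mu$. The function $\lambda$ is convex and $0<\omega<1$~\cite{sampford}. Hence $\omega$ is decreasing, $\mu>0$, $0<\mu'<1$, and $\lambda$ is log-concave. Also, $\omega(0)=\mu(0)^2=2/\pi$, and for $t\ge0$,
\begin{align}\label{eq:omega}
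\mu(t)\le t+1,\qquad c(1+t)e^{-t^2/2}\le\omega(t)\le C(1+t)e^{-t^2/2}.
\end{align}
Fix $\by$ and replace each $\bd_m$ by $y_m\bd_m$. Let $t_m=\bd_m^T\bx$, $\bar t_m=\bd_m^T\xpm$, $\hat t_m=\bd_m^T\xmap$, and $v_m=\bd_m^T\Sig\bd_m$. Define $a_m$ by $\lambda(a_m)=\av{\lambda(t_m)}$, and put
\begin{align*}
\omega_m=\omega(a_m),\qquad\bc_m=-\Cov(\bx,\lambda(t_m)),\qquad T_m=\bd_m^T\bc_m .
\end{align*}

\emph{Step 1 (Stationarity):} As in \eqref{eq:G}, we have $\del^T\Cx^{-1}\del=\sum_m(\lambda(a_m)-\lambda(\hat t_m))(\bar t_m-\hat t_m)$. Fix $m$ and omit it. Convexity of $\lambda$ gives $a\le\bar t$. Under the posterior reweighted by $\lambda(t)/\lambda(a)$, the mean of $t$ is $\bar t-T/\lambda(a)$ and the mean of $1/\lambda(t)$ is $1/\lambda(a)$. Since $1/\lambda$ is convex and increasing, Jensen's inequality gives $\bar t-a\le T/\lambda(a)$. The $m$th summand is nonpositive unless $a\le\hat t\le\bar t$, in which case it is at most $\omega(a)(\hat t-a)(\bar t-\hat t)\le\omega(a)(\bar t-a)^2/4$. Thus
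\begin{align}\label{eq:pgap}
\|\del\|^2\le\frac14\sum_m\mu(a_m)^2\,\frac{T_m^2}{\omega_m}.
\end{align}

\emph{Step 2 (Two covariance bounds):} We first show that $\av{\omega(t)}\le2\omega(a)$. This is immediate for $a\le0$, where $\omega(a)\ge2/\pi$. For $a>0$, the inequalities $\mu(t)\le\mu(a)+(t-a)_+$ and $\lambda(t)\le\lambda(a)e^{-\mu(a)(t-a)}$ give $\av{\omega(t)}\le\omega(a)+\lambda(a)/(e\mu(a))\le2\omega(a)$. Lemma~\ref{lem:cov} now yields
\begin{align}\label{eq:pcov}
\sum_m\omega_m^{-1}\bc_m\bc_m^T\preceq2\Sig .
\end{align}
Next, let $\tilde\omega=\omega(\min\{t,\bar t\})$. Then $|\lambda(t)-\lambda(\bar t)|\le|t-\bar t|\,\tilde\omega$ and $\av{\tilde\omega^{3/2}}\le\av{\omega(t)}+\omega(\bar t)\le3\omega(a)$. H\"older's inequality with exponents $(6,6,3/2)$ and Borell's moment bound give, for every $\bu$,
\begin{align}\label{eq:holder}
\omega_m^{-1}(\bu^T\bc_m)^2\le C\,(\bu^T\Sig\bu)\,v_m\,\omega_m^{1/3}.
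\end{align}

\emph{Step 3 (Proof of (a)):} Let $a_*=\sqrt{8\log(2+Ms)}$. By \eqref{eq:pcov}, the rows with $a_m\le a_*$ contribute at most $\frac s2(a_*+1)^2\tr\Sig$ to \eqref{eq:pgap}. For the other rows, use \eqref{eq:omega}, \eqref{eq:holder} with $\bu=\bd_m$, and $v_m\le s\min\{1,\tr\Sig\}$. They contribute at most $CMs^2e^{-a_*^2/8}\tr\Sig\le Cs\tr\Sig$.

\emph{Step 4 (Splitting the covariance):} Let
\begin{align*}
\bS=(\Cx^{-1}+\bD^T\bD)^{-1},\qquad q_m=\bd_m^T\bS\bd_m,\qquad r_m=\av{1/\omega(t_m)}\ge1 .
\end{align*}
For positive weights $\mb{b}$ with entrywise inverse $1/\mb{b}$, the Cauchy--Schwarz inequality gives $(\bu^T\bS^{-1}\bv)^2\le(\bu^T\bH(\mb{b})\bu)(\bv^T\bH(1/\mb{b})\bv)$. Taking $\bu=\bH(\mb{b})^{-1}\mb{e}$ and $\bv=\bS\mb{e}$ for arbitrary $\mb{e}$ shows that $\bH(\mb{b})^{-1}\preceq\bS\bH(1/\mb{b})\bS$. By the Brascamp--Lieb inequality, for every $K\ge1$,
\begin{align}\label{eq:split}
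\Sig\preceq\bS\bH(\mb{r})\bS\preceq K\bS+\mb{B}_K,\qquad\text{where }\mb{B}_K=\sum_{j:\,r_j>K}r_j\,\bS\bd_j\bd_j^T\bS .
\end{align}
The matrix $\mb{P}=\mb{B}_K(K\bS+\mb{B}_K)^{-1}$ therefore satisfies $\mb{P}\Sig\mb{P}^T\preceq\mb{B}_K$ and $(\bI-\mb{P})\Sig(\bI-\mb{P})^T\preceq K\bS$. Write $T_m=\bd_m^T(\bI-\mb{P})\bc_m+\bd_m^T\mb{P}\bc_m$. We bound the first term by \eqref{eq:holder} and the second by \eqref{eq:pcov}. For every set $I$ of rows, this gives
\begin{align}\label{eq:level}
\sum_{m\in I}\frac{T_m^2}{\omega_m}\le CK\sum_{m\in I}q_mv_m\omega_m^{1/3}+4s\tr\mb{B}_K .
\end{align}
Let $I_1=\{m:a_m\le1\}$ and $I_k=\{m:k-1<a_m\le k\}$ for $k\ge2$. On $I_k$ we have $\mu(a_m)\le k+1$ and $\omega_m^{1/3}\le Ce^{-k^2/8}$. Apply \eqref{eq:level} to $I_k$ with $K=e^{k^2/16}$, multiply by $(k+1)^2$, and sum over $k$. Row $j$ appears in $\mb{B}_K$ only if $k<4\sqrt{\log r_j}$, so \eqref{eq:pgap} yields
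\begin{align}\label{eq:final}
\|\del\|^2\le C\sum_mq_mv_m+Cs\sum_jr_j(\log r_j)^{3/2}\|\bS\bd_j\|^2 .
\end{align}

\emph{Step 5 (Proof of (b)):} The quantities $\bS$, $q_m$, and $\|\bS\bd_j\|$ do not depend on $\by$. Let $p=1+(1-s)/2$, so that $1-ps\ge(1-s)/2$. Under the joint law, $|t_j|$ is the modulus of a centered Gaussian variable of variance at most $s$. Jensen's inequality and \eqref{eq:omega} give
\begin{align*}
\E r_j^p\le\E\,\omega(|t_j|)^{-p}\le C\,\E e^{pt_j^2/2}\le C(1-s)^{-1/2}.
\end{align*}
Since $(\log r)^{3/2}\le C(p-1)^{-3/2}r^{p-1}$ for $r\ge1$, we obtain $\E[r_j(\log r_j)^{3/2}]\le C(1-s)^{-2}$. By \eqref{eq:split}, we also have $\E v_m\le C(1-s)^{-1/2}q_m$. Finally, $q_m^2\le s\|\bS\bd_m\|^2$ and $\sum_m\|\bS\bd_m\|^2\le\tr\bS$. Hence \eqref{eq:final} gives $\E\|\del\|^2\le Cs(1-s)^{-2}\tr\bS$. The number $\tr\bS$ is the optimal MSE given the unquantized vector $\bD\bx+\mb{w}$, so it is at most $\MSE(\xpm)$. Together with \eqref{eq:pyth}, this proves (b).
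\end{proof}

\section{Worst-Case Designs}

We now show that neither the linear growth in Theorem~\ref{thm:main} nor the threshold in Theorem~\ref{thm:probit}(b) can be improved. Both constructions use $\Cx=\bI$.

\subsection{Random Designs at High SNR}

The deterioration of the MAP estimator observed in~\cite{lcs} can be quantified on the random designs used there.

\begin{thm}\label{thm:high}
For every $s>0$, we have $\Rl(s)\ge cs$ and $\Rp(s)\ge cs$.
\end{thm}

\begin{proof}
Let $\varepsilon>0$ be a sufficiently small universal constant and put $\eta=1/(\varepsilon\sqrt s)$. We may assume $\eta<1$, since the MSE ratio is always at least one. Take $M=\lceil N/\eta\rceil$ independent rows, uniform on the sphere of radius $\sqrt s$, and let $N\to\infty$ with $s$ fixed.

\emph{Step 1 (The MAP estimate is too short):} Let $\ell=-\log F\ge0$. The function $F(z)\ell(z/4)+F(-z)\ell(-z/4)$ is integrable over $\R$, and $\bd_m^T\bx\sim\mathcal{N}(0,s)$. Hence $\E\,\ell(y_m\bd_m^T\bx/4)\le C/\sqrt s$. From $\frac12\|\xmap\|^2\le V(\xmap)\le V(\bx/4)$ we obtain $\E\|\xmap\|^2\le N/16+C\varepsilon N\le N/4$. As $\E\|\bx\|^2=N$, every such design has $\MSE(\xmap)\ge N/4$.

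\emph{Step 2 (An accurate estimator):} Fix a maximal $\eta$-separated subset of the unit sphere in angular distance. Let $\bu$ be a point of this set for which $\sign(\bD\bu)$ disagrees with the fewest labels. Condition on $\bx$ with $\|\bx\|\ge\sqrt N/2$. Over the random design, $\bd_m^T\bx$ has density at most $C/\sqrt s$, so the noise flips a label with probability at most $C/\sqrt s\le\eta$. A point at angle $\vartheta$ from $\bx$ therefore disagrees with the labels independently, each time with a probability within $\eta$ of $\vartheta/\pi$.

By Chernoff's bound, the point nearest to $\bx$ has at most $4\eta M$ disagreements, except with probability $e^{-cN}$. For $j\ge5$, at most $(C2^j)^N$ points have angle in $(2^j\eta,2^{j+1}\eta]$. Each of them has at most $4\eta M$ disagreements with probability at most $\exp(-2^{j-5}N)$. A union bound over $j\ge j_0$, for a large universal $j_0$, shows that the angle between $\bu$ and $\bx$ is at most $2^{j_0}\eta$ with probability tending to one. Since $\|\bx\|/\sqrt N\to1$ in $L^2$, the estimator $\sqrt N\bu$ has design-averaged MSE at most $CN\eta^2$ for large $N$. Some design thus has $\MSE(\xpm)\le CN\eta^2$, and its MSE ratio is at least $\varepsilon^2s/(4C)$.
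\end{proof}

\subsection{Probit Designs Above $0$\,dB}

The second construction uses a different mechanism. If an intercept has prior variance above one, the optimal MSE can be dominated by the rare datasets in which almost all labels agree. On those datasets, the probit model imitates a log-linear model with arbitrarily large SNR.

\begin{thm}\label{thm:threshold}
For every $s>1$, we have $\Rp(s)=\infty$.
\end{thm}

\begin{proof}
Fix $\tau\in(1,s)$. Let $\nu$ be a positive measure on $\R^n$ whose support is finite and not contained in an affine hyperplane. Define
\begin{align*}
A(\bu)=\log\sum_{\bv}\nu(\bv)e^{\bv^T\bu},\qquad W(\bu)=\tfrac12\|\bu\|^2+A(\bu)/\tau,
\end{align*}
and let $\hat\bu$ minimize $W$. Steps 1--3 show that, for some $c_\tau>0$ depending only on $\tau$,
\begin{align}\label{eq:reduction}
\Rp(s)\ge c_\tau\,\frac{\int\|\bu-\hat\bu\|^2e^{-W(\bu)}\,d\bu}{\int\tr\big[(\nabla^2A(\bu))^{-1/\tau}\big]e^{-W(\bu)}\,d\bu}.
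\end{align}

\emph{Step 1 (Design):} Write $\bx=(x_0,\bu)\in\R^{1+n}$. For each $\bv$ in the support of $\nu$, use the row $\bd_{\bv}=(\sqrt\tau,-\bv/t)$ exactly $K_{\bv}=\lceil\nu(\bv)/\Phi(-t)\rceil$ times. For large $t$, the SNR is at most $s$. Define $\zeta$, $\theta$, and $\eta$ by
\begin{align*}
\zeta=\sqrt\tau\,x_0=t+\theta/t,\qquad\eta=(\zeta^2-t^2)/2=\theta+\theta^2/(2t^2).
\end{align*}
Then $z_{\bv}=\bd_{\bv}^T\bx=t+(\theta-\bv^T\bu)/t$, and $(\theta,\bu)$ has prior density $\kappa_te^{-\eta/\tau-\|\bu\|^2/2}$ for a normalizing constant $\kappa_t$. For fixed $(\theta,\bu)$, the Gaussian tail asymptotics give, as $t\to\infty$,
\begin{align}\label{eq:limits}
-K_{\bv}\log\Phi(z_{\bv})\to\nu(\bv)e^{\bv^T\bu-\theta},\qquad t^{-2}K_{\bv}\,\omega(|z_{\bv}|)\to\nu(\bv)e^{\bv^T\bu-\theta}.
\end{align}

\emph{Step 2 (MAP error):} Suppose that all labels equal $+1$. Up to an additive constant, $V$ converges pointwise to $\theta/\tau+\frac12\|\bu\|^2+e^{A(\bu)-\theta}$. The limit has a unique minimizer, whose $\bu$-component is $\hat\bu$. All these functions are convex, so their minimizers converge. Keeping only this observation vector and the error in $\bu$, Fatou's lemma gives
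\begin{align}\label{eq:maplower}
\liminf_{t\to\infty}\frac{\MSE(\xmap)}{\kappa_t}&\ge\iint\|\bu-\hat\bu\|^2\exp\!\Big(\!-\frac\theta\tau-\frac{\|\bu\|^2}2-e^{A(\bu)-\theta}\Big)d\theta\,d\bu\notag\\
&=\Gamma(1/\tau)\int\|\bu-\hat\bu\|^2e^{-W(\bu)}d\bu .
\end{align}

\emph{Step 3 (PM error):} Since $\omega(\pm z)\ge\omega(|z|)$, the Brascamp--Lieb inequality gives $\MSE(\xpm)\le\E\tr\bH_t^{-1}$, where
\begin{align*}
\bH_t=\bI+\mb{J}\Big(\sum_{\bv}t^{-2}K_{\bv}\,\omega(|z_{\bv}|)\,\mb{e}_{\bv}\mb{e}_{\bv}^T\Big)\mb{J},\qquad\mb{J}=\diag(t\sqrt\tau,\bI_n),\qquad\mb{e}_{\bv}=(1,-\bv).
\end{align*}
By the symmetry $\bx\mapsto-\bx$, this expectation is twice its part over $x_0\ge0$, that is, over $\theta\ge-t^2$. By \eqref{eq:limits} and a Schur complement, $\tr\bH_t^{-1}\to\tr(\bI_n+e^{A(\bu)-\theta}\nabla^2A(\bu))^{-1}$ pointwise.

We next check domination. For $\theta\ge0$, we have $e^{-\eta/\tau}\tr\bH_t^{-1}\le(n+1)e^{-\theta/\tau}$. For $-t^2\le\theta\le0$ and $t\ge1$, we have $0\le\zeta\le t$, $\eta\le\theta/2$, and $t/(1+\zeta)\le1+|\theta|$. Also $|z_{\bv}|\le\zeta+b\|\bu\|/t$, where $b=\max\|\bv\|$. Using \eqref{eq:omega}, the monotonicity of $\omega$, and $\Phi(-t)\le e^{-t^2/2}/t$, we find for large $t$ that
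\begin{align*}
t^{-2}K_{\bv}\,\omega(|z_{\bv}|)\ge c\,\nu(\bv)\,(1+|\theta|)^{-1}e^{-\eta-b\|\bu\|-\|\bu\|^2/4}.
\end{align*}
The vectors $\mb{e}_{\bv}$ span $\R^{1+n}$ and $\mb{J}\succeq\bI$. Hence, with a constant $C_\nu$ depending only on $\nu$,
\begin{align*}
e^{-\eta/\tau}\tr\bH_t^{-1}\le C_\nu(1+|\theta|)\,e^{(1-1/\tau)\theta/2}\,e^{b\|\bu\|+\|\bu\|^2/4}.
\end{align*}
Because $\tau>1$, this is integrable against $e^{-\|\bu\|^2/2}$ on $\theta\le0$. Dominated convergence and the identity $\int_0^\infty\xi^{1/\tau-1}(1+a\xi)^{-1}d\xi=a^{-1/\tau}\pi/\sin(\pi/\tau)$ now give
\begin{align*}
\limsup_{t\to\infty}\frac{\MSE(\xpm)}{\kappa_t}\le\frac{2\pi}{\sin(\pi/\tau)}\int\tr\big[(\nabla^2A(\bu))^{-1/\tau}\big]e^{-W(\bu)}d\bu .
\end{align*}
Together with \eqref{eq:maplower}, this proves \eqref{eq:reduction}.

\emph{Step 4 (Choice of $\nu$):} Let $n=k+1$, $\bu=(u_1,\dots,u_k,h)$, and $R=k^{\tau/2}$. Put $w_j=Ru_j$ and
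\begin{align*}
A(\bu)=\psi(h)+\sum_{j=1}^k\Big(\psi(w_j)+f\big(w_j,h/\sqrt k\big)\Big),\qquad f(w,a)=\log\big(e^{-a/2}+e^{a/2}\cosh w\big).
\end{align*}
If $\psi(w)=i\log\cosh(w/\sqrt i)$ for a positive integer $i$, then $e^A$ is a finite positive sum of exponentials and $\nabla^2A\succeq e^{-2R\|\bu\|}\bI$. So $A$ comes from an admissible $\nu$. Moreover, $\nabla A(\mb{0})=\mb{0}$, which gives $\hat\bu=\mb{0}$ and $A\ge A(\mb{0})\ge0$. These bounds justify dominated convergence in both integrals as $i\to\infty$. Thus \eqref{eq:reduction} also holds for $\psi(w)=w^2/2$, which we use from now on. Then $\nabla^2A\succeq\diag(R^2,\dots,R^2,1)$, and so
\begin{align}\label{eq:denominator}
\tr\big[(\nabla^2A)^{-1/\tau}\big]\le kR^{-2/\tau}+1=2 .
\end{align}

Let $\E_W$ denote expectation under the density proportional to $e^{-W}$. As a function of $w_j$, the potential $W$ is even and convex with second derivative at most $3$. The conditional density of $w_j$ given the other coordinates is therefore at most $\sqrt{3/(2\pi)}<1$, and $|w_j|\ge1/4$ with probability at least $1/2$. Furthermore,
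\begin{align*}
\partial_af(w,a)=\tfrac12\tanh\big(\tfrac12(a+\log\cosh w)\big)\ge\tfrac12\tanh\big(\tfrac12\log\cosh w\big)-\tfrac14|a| .
\end{align*}
The identity $\E_W\partial_hW=0$ now gives
\begin{align*}
-(\tau+1)\,\E_Wh=\frac1{\sqrt k}\sum_{j=1}^k\E_W\,\partial_af\big(w_j,h/\sqrt k\big)\ge c\sqrt k-\tfrac14\E_W|h| .
\end{align*}
Hence $\E_W\|\bu\|^2\ge(\E_W|h|)^2\ge ck/(\tau+2)^2$. By \eqref{eq:reduction} and \eqref{eq:denominator}, $\Rp(s)$ is at least a positive multiple of $k$ for every $k$.
\end{proof}

\section{Conclusions}

For logistic regression, the worst-case price of replacing the posterior mean by the MAP estimate is a factor of order $1+\SNR$, whatever the dimension, the sample size, and the design. For probit regression, a design-independent factor exists below $0$\,dB and does not exist above it, while for linear estimators it exists at no SNR. We have not decided the boundary case $\SNR=1$ of the probit model. We also do not claim that the constant $1/4$ in Theorem~\ref{thm:main} or the powers of $s$ in Theorem~\ref{thm:laplace} are optimal.

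\begin{thebibliography}{99}

\bibitem{lcs} A.~S. Lan, M.~Chiang, and C.~Studer, ``Linearized binary regression,'' arXiv:1802.00430, 2018.

\bibitem{albertchib} J.~H. Albert and S.~Chib, ``Bayesian analysis of binary and polychotomous response data,'' \emph{J. Amer. Statist. Assoc.}, vol.~88, 1993.

\bibitem{durante} D.~Durante, ``Conjugate Bayes for probit regression via unified skew-normal distributions,'' \emph{Biometrika}, vol.~106, 2019.

\bibitem{bussgang} J.~J. Bussgang, ``Crosscorrelation functions of amplitude-distorted Gaussian signals,'' MIT Res. Lab. Electron., Tech. Rep.~216, 1952.

\bibitem{fesl} B.~Fesl, M.~Koller, and W.~Utschick, ``On the mean square error optimal estimator in one-bit quantized systems,'' arXiv:2212.04470, 2022.

\bibitem{ding} M.~Ding, I.~Atzeni, A.~T\"olli, and A.~L. Swindlehurst, ``On optimal MMSE channel estimation for one-bit quantized MIMO systems,'' arXiv:2404.05536, 2024.

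\bibitem{surcandes} P.~Sur and E.~J. Cand\`es, ``A modern maximum-likelihood theory for high-dimensional logistic regression,'' \emph{Proc. Natl. Acad. Sci.}, vol.~116, 2019.

\bibitem{barbier} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, and L.~Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci.}, vol.~116, 2019.

\bibitem{taheri} H.~Taheri, R.~Pedarsani, and C.~Thrampoulidis, ``Sharp asymptotics and optimal performance for inference in binary models,'' arXiv:2002.07284, 2020.

\bibitem{saenz} M.~S\'aenz and P.~Sur, ``Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out,'' arXiv:2601.00091, 2026.

\bibitem{aubin} B.~Aubin, F.~Krzakala, Y.~M. Lu, and L.~Zdeborov\'a, ``Generalization error in high-dimensional perceptrons: Approaching Bayes error with convex optimization,'' in \emph{Proc. NeurIPS}, 2020.

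\bibitem{bach} F.~Bach, ``Self-concordant analysis for logistic regression,'' \emph{Electron. J. Statist.}, vol.~4, 2010.

\bibitem{spokoiny} V.~Spokoiny, ``Dimension free non-asymptotic bounds on the accuracy of high dimensional Laplace approximation,'' arXiv:2204.11038, 2022.

\bibitem{kasprzak} M.~J. Kasprzak, R.~Giordano, and T.~Broderick, ``How good is your Laplace approximation of the Bayesian posterior? Finite-sample computable error bounds for a variety of useful divergences,'' arXiv:2209.14992, 2022.

\bibitem{katsevich} A.~Katsevich, ``The Laplace approximation accuracy in high dimensions: A refined analysis and new skew correction,'' arXiv:2306.07262, 2023.

\bibitem{johnsonrogers} N.~L. Johnson and C.~A. Rogers, ``The moment problem for unimodal distributions,'' \emph{Ann. Math. Statist.}, vol.~22, 1951.

\bibitem{fradelizi} M.~Fradelizi, ``Sections of convex bodies through their centroid,'' \emph{Arch. Math.}, vol.~69, 1997.

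\bibitem{bl} H.~J. Brascamp and E.~H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol.~22, 1976.

\bibitem{prekopa} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.

\bibitem{borell} C.~Borell, ``Convex measures on locally convex spaces,'' \emph{Ark. Mat.}, vol.~12, 1974.

\bibitem{sampford} M.~R. Sampford, ``Some inequalities on Mill's ratio and related functions,'' \emph{Ann. Math. Statist.}, vol.~24, 1953.

\end{thebibliography}

\end{document}
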